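# How much of the autocovariance function survives the estimation of the mean?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the mean of a time series is estimated, the expected sample autocovariances are a singular linear transformation $A$ of the true ones. Bias corrected estimators either fit a model through $A$ or invert a block of it. We diagonalize $A$ for a constant mean and every sample size $T$. Its eigenvalues are $0$, $1$ and $1-2/[n(n+1)]$ for even $n$ with $2\le n<T$. Thus, apart from an additive constant, the whole autocovariance function is recovered with condition number exactly $3/2$ for every $T\ge3$. For a polynomial trend with $r$ coefficients we prove that every nonzero eigenvalue is at least $1/(r+1)$, and that no bound valid for all $T$ can exceed $2/(r+1)$. As consequences we obtain a closed form bias correction at all lags, its exact cost in variance under Gaussian white noise, and a finite sample identification bound for the bias corrected minimum distance estimator.

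## 1. Introduction

Sample autocovariances computed around an estimated mean are biased, and under long memory the bias is large. It is inherited by procedures built on them, such as the minimum distance estimator of Tieslau *et al.* (1996). Lana *et al.* (2018) calculated the exact expectation of the sample autocovariances for a constant mean and for a linear trend. They used it to define the bias corrected minimum distance estimator (BCMDE). Their formulas have the form $E(\hat\gamma)=A\gamma$, where the matrix $A$ depends only on the sample size and on the trend.

The same matrix, up to a scaling of its rows, appears in nonparametric bias correction. Vogelsang and Yang (2016) invert a leading block of it, which removes the bias when the omitted autocovariances vanish. Nobach (2023) and Damaschke *et al.* (2023) allow weights and missing data, and point out that the full matrix is singular. Fioravanti and Jentsch (2026) extend the method to planar lattices and show that the corresponding matrix is rank deficient. The singularity has a classical explanation: residuals from a polynomial trend determine a covariance only up to an even polynomial in the lag (Matheron, 1973).

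These works leave a quantitative question. Apart from the polynomials that it annihilates, how strongly can $A$ shrink an autocovariance function? If some directions were almost annihilated, distinct models would be almost confounded by the BCMDE, and a correction at all lags would amplify the noise. The usual asymptotic theory gives no answer, because the bias is not small at lags comparable with $T$. To our knowledge, the spectrum of $A$ has not been studied.

For a constant mean we find all eigenvalues and eigenvectors, for time series and for rectangular lattices. The calculation identifies the bias with the quadratic form of the Anderson–Darling statistic, whose eigenvalues $1/[n(n+1)]$ are known (Anderson and Darling, 1952; Choulakian *et al.*, 1994, for the discrete case). For polynomial trends the eigenvalues vary with $T$ and a different argument is needed. There we determine the infimum over $T$ of the smallest nonzero eigenvalue to within a factor of two, for every degree. None of these results restricts the memory of the process.

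Section 2 fixes the notation, and Section 3 contains the two main theorems. Section 4 applies them to estimation, Section 5 compares some exact variances, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Sample autocovariances and orthogonal polynomials

### 2.1 Definition of the matrix $A$

Let $X=(X_1,\dots,X_T)'$, where $X_t-\mu_t$ is stationary with mean zero and autocovariances $\gamma=(\gamma_0,\dots,\gamma_{T-1})'$. The mean $\mu_t$ is an unknown polynomial in $t$ of degree less than $r$, with $1\le r<T$. Let $M$ be the orthogonal projection onto the orthogonal complement of these polynomials. The least squares residuals are $MX$, and

$$\hat\gamma_k=\frac1{T-k}\sum_{t=1}^{T-k}(MX)_t(MX)_{t+k},\qquad k=0,\dots,T-1.$$

For any $\gamma\in\mathbb R^T$, write $\Gamma(\gamma)=(\gamma_{|s-t|})_{s,t=1}^T$. Matrices carry the Frobenius inner product, and vectors indexed by lags carry the induced one,

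$$\langle\gamma,\eta\rangle=\langle\Gamma(\gamma),\Gamma(\eta)\rangle=\sum_{k=0}^{T-1}w_k\gamma_k\eta_k,\qquad w_0=T,\quad w_k=2(T-k)\ \ (k\ge1).$$

Each lag is thus weighted by its number of pairs. Condition numbers refer to this norm.

Let $\Pi$ replace each diagonal of a matrix by its average. This is the orthogonal projection onto the Toeplitz matrices. Since $\Gamma(\hat\gamma)=\Pi(MXX'M)$, we have $E(\hat\gamma)=A\gamma$, where

$$\Gamma(A\gamma)=\Pi\big(M\Gamma(\gamma)M\big),\qquad \langle\eta,A\gamma\rangle=\langle M\Gamma(\eta)M,\,M\Gamma(\gamma)M\rangle.\tag{1}$$

Hence $A$ is self-adjoint, with eigenvalues in $[0,1]$. For $r=1$ and $r=2$ its entries are those in Propositions 1 and 2 of Lana *et al.* (2018), with time as the regressor.

Let $\mathcal K_r$ be the space of even polynomials in the lag of degree at most $2r-2$. If $q\in\mathcal K_r$, every monomial of $q(s-t)$ has degree less than $r$ in $s$ or in $t$. Therefore $M\Gamma(q)M=0$ and $Aq=0$. We write $\gamma^\circ$ for the orthogonal projection of $\gamma$ onto $\mathcal K_r^\perp$. For a constant mean,

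$$\gamma_k^\circ=\gamma_k-\operatorname{Var}(\bar X).$$

The quantity to be studied is

$$\nu_{T,r}=\min_{\gamma\notin\mathcal K_r}\frac{\langle\gamma,A\gamma\rangle}{\|\gamma^\circ\|^2},$$

the smallest eigenvalue of $A$ on $\mathcal K_r^\perp$.

### 2.2 Discrete Chebyshev polynomials

Let $\pi_0,\dots,\pi_{T-1}$ be the monic orthogonal polynomials for the counting measure on $\{1,\dots,T\}$. Put $N_n(T)=\sum_t\pi_n(t)^2$ and $e_n=\pi_n/\sqrt{N_n(T)}$, so that $M=\sum_{n\ge r}e_ne_n'$. These are the Hahn polynomials with both parameters zero, and we use three standard properties (Koekoek *et al.*, 2010, Section 9.5).

First, $Je_n=(-1)^ne_n$, where $J$ reverses time. Second,

$$N_n(T)=\beta_nT^{2n+1}\prod_{i=1}^n\Big(1-\frac{i^2}{T^2}\Big),\qquad \beta_n=\frac1{(2n+1)\binom{2n}{n}^2},\qquad \frac{\beta_n}{\beta_{n-1}}=\frac{n^2}{4(4n^2-1)}.\tag{2}$$

Third, their difference equation, summed once, reads

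$$j(T-j)\,[e_n(j+1)-e_n(j)]=-n(n+1)\sum_{t=1}^je_n(t),\qquad j=1,\dots,T-1.\tag{3}$$

We set $\kappa_0=1$ and $\kappa_n=1/[n(n+1)]$ for $n\ge1$.

## 3. Spectrum of the bias

### 3.1 Constant mean

**Theorem 1.** *Let $r=1$. The eigenvalues of $A$ are the following.*

*i. The simple eigenvalue $0$, with constant eigenvector.*

*ii. For each even $n$ with $2\le n\le T-1$, the simple eigenvalue*
$$1-\frac2{n(n+1)},$$
*with eigenvector $h^{(n)}$ given by $h_0^{(n)}=0$ and $h_k^{(n)}=k[e_n(k+1)-e_n(k)]$.*

*iii. The eigenvalue $1$, with multiplicity $\lfloor T/2\rfloor$. Its eigenspace consists of the $\gamma$ for which $\Gamma(\gamma)$ has zero row sums.*

*In particular, $\nu_{T,1}=2/3$ for all $T\ge3$, with eigenvector $k(2k-T)$. Proof in Appendix A.*

The nontrivial eigenvalues are $2/3,\ 9/10,\ 20/21,\dots$. Increasing the sample size adds terms to this list and leaves the earlier ones unchanged.

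The theorem also bounds the error in the approximation $E(\hat\gamma_k)\approx\gamma_k-\operatorname{Var}(\bar X)$ of Priestley (1981). For every stationary process and every $T$,

$$\|E(\hat\gamma)-\gamma^\circ\|\le\tfrac13\|\gamma^\circ\|.$$

The same proof covers the spatial setting of Fioravanti and Jentsch (2026). Consider a stationary field with constant mean on a $T_1\times\dots\times T_D$ grid, with each sample covariance divided by its number of pairs. Then $A$ acts on the functions of the vector lag that satisfy $\gamma_{-k}=\gamma_k$.

**Proposition 1.** *Let $D\ge2$ and all $T_i\ge2$. Then $A$ has the simple eigenvalue $0$, and an eigenvalue $1-2\kappa_{n_1}\cdots\kappa_{n_D}$ for each nonzero $(n_1,\dots,n_D)$ with $0\le n_i<T_i$ and even sum. All remaining eigenvalues equal $1$. The smallest nonzero eigenvalue is $1/2$, whatever the dimension and the size of the grid. Proof in Appendix A.*

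### 3.2 Mean as a polynomial function of time

The pattern of Theorem 1 does not persist under a trend. For $r=2$, direct calculation gives the single nonzero eigenvalue $5/6$ when $T=3$, and the two values $(52\pm\sqrt{229})/75$ when $T=4$. The gap above zero does persist.

**Theorem 2.** *For all $1\le r<T$, the kernel of $A$ is $\mathcal K_r$ and*

$$\frac1{r+1}\ \le\ \nu_{T,r}\ \le\ \frac2{r+1}\left[1-\frac{(r+1/2)^2}{T^2}\right]^{-1}.$$

*In particular, $1/(r+1)\le\inf_T\nu_{T,r}\le2/(r+1)$. Proof in Appendix C.*

For a linear trend, the condition number of $A$ on $\mathcal K_2^\perp$ is therefore at most $3$ at every sample size.

The lower bound rests on the next lemma. It says that, under stationarity, the covariances between the polynomial contrasts $e_a'X$ are controlled by the variances of the contrasts of higher degree.

**Lemma 1.** *Let $\Gamma$ be any symmetric Toeplitz matrix of order $T$. Put $Y_{ab}=e_a'\Gamma e_b$ and $R_a=\sum_{b>a}Y_{ab}^2$. Then, for $1\le a\le T-1$,*

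$$\frac{R_{a-1}}{2a-1}+\frac{R_a}{2a+1}\le\frac{Y_{aa}^2}{2a+1}+2\sum_{n>a}\frac{Y_{nn}^2}{2n+1}.$$

*Proof in Appendix B.*

## 4. Bias corrected estimators

### 4.1 Correction at all lags

For $q\in\mathcal K_r$ we have $\langle q,\hat\gamma\rangle=X'M\Gamma(q)MX=0$, so $\hat\gamma\in\mathcal K_r^\perp$. When $r=1$ this is the familiar zero sum property of sample autocovariances (Percival, 1993). Let $A^+$ be the inverse of $A$ on $\mathcal K_r^\perp$, and define

$$\check\gamma=A^+\hat\gamma.$$

This is an instance of the minimum norm quadratic unbiased estimator of Rao (1971), and its local optimality is of a standard kind. What Section 3 adds is the size of its error.

**Theorem 3.** *Let $1\le r<T$.*

*i. For every stationary process, $E(\check\gamma)=\gamma^\circ$, and for every sample,*
$$\|\check\gamma-\gamma^\circ\|\le\nu_{T,r}^{-1}\,\|\hat\gamma-E(\hat\gamma)\|.$$

*ii. Let $0\ne c\in\mathcal K_r^\perp$. Consider the functions of $MX$ that are unbiased for $\langle c,\gamma\rangle$ under all stationary Gaussian processes. Their minimum variance at white noise of variance $\sigma^2$ is $2\sigma^4\langle c,A^+c\rangle$, attained by $\langle c,\check\gamma\rangle$. When the mean is known and all of $X$ may be used, the minimum is $2\sigma^4\|c\|^2$.*

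*iii. The largest ratio of these two variances over $c$ is $\nu_{T,r}^{-1}$. It equals $3/2$ for $r=1$ and $T\ge3$, and never exceeds $r+1$.*

*Proof in Appendix D.*

For a constant mean the correction takes $O(T)$ operations.

**Proposition 2.** *Let $r=1$ and $\ell_k=k(T-k)$. For $1\le k\le T-1$ put*

$$\psi_k=\sum_{j=1}^{k-1}\frac1{T\ell_j\ell_{j+1}}\sum_{i=1}^j\ell_i(\hat\gamma_i-\hat\gamma_{T-i}).$$

*Then $\check\gamma_0=\hat\gamma_0$ and $\check\gamma_k=\hat\gamma_k+k(\psi_{T-k}-\psi_k)$. Consequently, these statistics have expectation exactly $\gamma_k-\operatorname{Var}(\bar X)$. Proof in Appendix E.*

### 4.2 Truncated corrections

Theorem 1 also describes the blocks inverted by Vogelsang and Yang (2016), in the normalization used here, at every truncation point.

**Proposition 3.** *Let $r=1$, $0\le m\le T-2$ and $\omega=(T-m)(T-m-1)/T^2$. The block of $A$ indexed by the lags $0,\dots,m$ has its smallest eigenvalue in $[2\omega/3,\omega]$ and all the others in $[2/3,1]$.*

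**Proof.** Let $P\gamma=\gamma^\circ$. Theorem 1 gives $\frac23P\le A\le P$ as quadratic forms. These inequalities persist on vectors supported on the lags $0,\dots,m$. The corresponding block of $P$ has the eigenvalue $1$ with multiplicity $m$, and the eigenvalue $1-T^{-2}\sum_{k\le m}w_k=\omega$. The min-max principle completes the proof. $\square$

Thus only one direction becomes ill conditioned as $m$ approaches $T$.

### 4.3 The minimum distance estimator

For a model $\gamma(\lambda)$ with $E_\lambda(\hat\gamma_0)>0$, the BCMDE fits the sample autocorrelations by the vector $\varrho_T(\lambda)$ of ratios $E_\lambda(\hat\gamma_k)/E_\lambda(\hat\gamma_0)$, using a weighting matrix $W$. Lana *et al.* (2018) obtain consistency from the injectivity of the limit of $\varrho_T$. When all lags are used, $\varrho_T$ itself can be controlled.

**Proposition 4.** *Use the lags $1,\dots,T-1$ and $W=\operatorname{diag}(w_1,\dots,w_{T-1})$. Put $g(\lambda)=\gamma^\circ(\lambda)/E_\lambda(\hat\gamma_0)$ and $\Delta=\varrho_T(\lambda)-\varrho_T(\lambda_0)$. Then*

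$$\nu_{T,r}\,\|g(\lambda)-g(\lambda_0)\|\le(\Delta'W\Delta)^{1/2}\le\|g(\lambda)-g(\lambda_0)\|.$$

*For the ARFIMA$(0,d,0)$ model with $d<1/2$, the map $\varrho_T$ is injective whenever $T\ge r+2$.*

**Proof.** The vector $Ag(\lambda)$ consists of $1$ followed by $\varrho_T(\lambda)$. Hence $\Delta'W\Delta=\|A[g(\lambda)-g(\lambda_0)]\|^2$, which gives the inequalities.

If $\Delta=0$, then $g(\lambda)=g(\lambda_0)$, so the two covariance matrices of $MX$ are proportional. The differences of order $r$ are linear functions of $MX$, and there are at least two of them. In the ARFIMA$(0,d,0)$ model their lag one correlation is $(d-r)/(1-d+r)$, which is strictly increasing in $d$. $\square$

## 5. Exact variance comparisons

For a constant mean there is a classical unbiased competitor to $\check\gamma$. The sample semivariogram

$$\hat v_k=\frac1{2(T-k)}\sum_{t=1}^{T-k}(X_{t+k}-X_t)^2$$

has expectation $\gamma_0-\gamma_k$. So $-\langle c,\hat v\rangle$ is unbiased for $\langle c,\gamma\rangle$ whenever $c\in\mathcal K_1^\perp$. With $C=\Gamma(c)$ and $\mathbf 1$ the vector of ones, this statistic is $X'[C-\operatorname{diag}(C\mathbf 1)]X$.

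Take $c=h^{(n)}$ with $n$ even. By Appendix A, $C$ has zero diagonal and $\|C\mathbf 1\|^2=T\kappa_n\|C\|^2$. Under Gaussian white noise, the semivariogram estimator therefore has $1+T\kappa_n$ times the variance attainable with a known mean. By Theorem 3, the factor for $\check\gamma$ is $1/(1-2\kappa_n)$. Table 1 lists some values.

**Table 1.** Variance of unbiased estimators of $\langle h^{(n)},\gamma\rangle$ under Gaussian white noise, relative to the optimum for a known mean.

| $n$ | $\check\gamma$, any $T>n$ | $\hat v$, $T=25$ | $\hat v$, $T=100$ | $\hat v$, $T=500$ |
|---|---|---|---|---|
| 2 | 1.50 | 5.17 | 17.67 | 84.33 |
| 4 | 1.11 | 2.25 | 6.00 | 26.00 |
| 6 | 1.05 | 1.60 | 3.38 | 12.90 |

For these contrasts, which are spread over all lags, the semivariogram loses a factor of order $T$. Inverting $A$ loses at most $3/2$.

## 6. Concluding remarks

Estimating a polynomial trend with $r$ coefficients removes $r$ directions from the autocovariance function. Every other eigenvector of $A$ keeps at least a fraction $1/(r+1)$ of its size, and at least $2/3$ when the mean is constant. A bias correction at all lags is therefore stable at every sample size.

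Some questions remain. For $r\ge2$ we have located $\inf_T\nu_{T,r}$ only within a factor of two. Proposition 4 uses all lags, and does not address injectivity when only the first few are fitted. The optimality in Theorem 3 holds at white noise, and the exact loss of information at a long memory process is left open.

## Appendix A. Proofs of Theorem 1 and Proposition 1

Define the Toeplitz matrices $H_n=\Pi(e_ne_0')$ for $0\le n\le T-1$.

**Part 1.** *We have $\langle H_m,H_n\rangle=\kappa_n\delta_{mn}$.*

Since $H_0=e_0e_0'$, the claim holds if $m=0$ or $n=0$. Let $m,n\ge1$ and $E_n(j)=\sum_{t\le j}e_n(t)$, so that $E_n(0)=E_n(T)=0$.

The main diagonal of $\sqrt T\,e_ne_0'$ has sum zero. For $1\le j\le T-1$, its upper diagonal of length $j$ has sum $E_n(j)$, and its lower diagonal of length $T-j$ has sum $-E_n(j)$. Hence

$$\langle H_m,H_n\rangle=\frac1T\sum_{j=1}^{T-1}E_m(j)E_n(j)\Big(\frac1j+\frac1{T-j}\Big)=\sum_{j=1}^{T-1}\frac{E_m(j)E_n(j)}{j(T-j)}.$$

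This is the discrete Anderson–Darling form. By (3) and summation by parts, it equals

$$-\kappa_n\sum_{j=1}^{T-1}E_m(j)[e_n(j+1)-e_n(j)]=\kappa_n\,e_m'e_n.$$

**Part 2.** *For $n\ge1$ we have $\Pi(MH_nM)=(1-2\kappa_n)H_n$.*

Since $e_m'H_ne_0=\langle H_m,H_n\rangle$, Part 1 gives $H_ne_0=\kappa_ne_n$. Every Toeplitz matrix $H$ satisfies $H'=JHJ$, and $\Pi$ commutes with conjugation by $J$. Thus $H_n'=(-1)^nH_n$. As $M=I-e_0e_0'$, it follows that

$$MH_nM=H_n-\kappa_n\big[e_ne_0'+(-1)^ne_0e_n'\big].$$

Applying $\Pi$ and using $\Pi(e_0e_n')=H_n'$ proves the claim.

**Part 3.** For even $n\ge2$, the matrix $H_n$ is symmetric with zero diagonal. By (3), its entry at lag $k\ge1$ is

$$-\frac{E_n(k)}{\sqrt T\,(T-k)}=\frac{\kappa_n}{\sqrt T}\,h_k^{(n)}.$$

Together with $MH_0M=0$, this gives the eigenvectors in items i and ii.

For odd $n$, $H_n$ is antisymmetric. So a symmetric Toeplitz matrix $\Gamma$ is orthogonal to the $H_n$ of even index if and only if it is orthogonal to all the $H_n$, that is, if and only if $\Gamma e_0=0$. In that case $M\Gamma M=\Gamma$. These matrices form a space of dimension $T-1-\lfloor(T-1)/2\rfloor=\lfloor T/2\rfloor$. This proves Theorem 1.

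**Part 4.** On a grid, the averaging operator $\Pi$, the reversal $J$ and the normalized constant vector are tensor products of their one-dimensional versions. For a multi-index $n$, put

$$e_n=\bigotimes_ie_{n_i},\qquad H_n=\bigotimes_iH_{n_i},\qquad \kappa_n=\prod_i\kappa_{n_i}.$$

Part 1 holds by taking products. Parts 2 and 3 then give the eigenvalues, with the parity of $n$ replaced by that of $\sum_in_i$.

A nonzero multi-index with even sum has an entry of at least $2$, or at least two entries equal to $1$. Hence $\kappa_n\le1/4$, with equality at $(1,1,0,\dots,0)$. $\square$

## Appendix B. Proof of Lemma 1

The proof starts from a displacement identity for Toeplitz matrices, in the sense of Kailath *et al.* (1979). This yields a discrete hyperbolic equation for $Y_{ab}$, of the type used by Szwarc (1992) for linearization coefficients. We then construct a monotone energy for the equation, in the spirit of Sonin's method for differential equations.

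Set $Y_{aT}=0$ for all $a$. Since $J\Gamma J=\Gamma$, we have $Y_{ab}=0$ when $a+b$ is odd.

**Part 1: a recurrence.** Let $V_{st}=\operatorname{sgn}(s-t)$. This matrix is antisymmetric. It maps a monic polynomial of degree $n$ to a polynomial of degree $n+1$ with leading coefficient $2/(n+1)$. It is therefore tridiagonal in the basis $(e_n)$, and (2) gives

$$Ve_n=\alpha_{n+1}e_{n+1}-\alpha_ne_{n-1}\quad(1\le n\le T-1),\qquad \alpha_n=\sqrt{\frac{T^2-n^2}{4n^2-1}}\quad(1\le n\le T).$$

Note that $\alpha_T=0$.

Write $\Gamma=\Gamma(\gamma)$, and choose $G$ with $G(k)-G(k-1)=\gamma_{|k|}$ for $|k|<T$. Telescoping sums give

$$(V\Gamma-\Gamma V)_{st}=G(s-1)+G(s-T-1)-G(-t)-G(T-t).$$

This is a function of $s$ plus a function of $t$, so $e_a'(V\Gamma-\Gamma V)e_b=0$ for $a,b\ge1$. In other words,

$$\alpha_aY_{a-1,b}+\alpha_bY_{a,b-1}=\alpha_{b+1}Y_{a,b+1}+\alpha_{a+1}Y_{a+1,b},\qquad1\le a,b\le T-1.\tag{B.1}$$

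**Part 2: two local inequalities.** Fix $1\le a<b\le T$, and put

$$x=Y_{a-1,b},\quad y=Y_{a,b-1},\quad \tau=\frac{\alpha_b}{\alpha_a},\quad z=\frac{\tau x+y}{\sqrt{1-\tau^2}},\quad \zeta=\frac{x+\tau y}{\sqrt{1-\tau^2}}.$$

Then

$$x^2+z^2=y^2+\zeta^2.\tag{B.2}$$

We have $\tau^2\le(4a^2-1)/(4b^2-1)$. For either choice of sign, this implies

$$\frac{\tau^2}{2a\pm1}+\frac{1-\tau^2}{2(a+b)}\le\frac1{2b\pm1},$$

because the left side increases with $\tau^2$ and equality holds at $\tau^2=(4a^2-1)/(4b^2-1)$.

Now $x=\sqrt{1-\tau^2}\,\zeta-\tau y$ and $y=\sqrt{1-\tau^2}\,z-\tau x$. The Cauchy–Schwarz inequality therefore gives

$$(2b-1)x^2\le(2a-1)y^2+2(a+b)\zeta^2,\tag{B.3}$$

$$(2b+1)y^2\le(2a+1)x^2+2(a+b)z^2.\tag{B.4}$$

**Part 3: the energy.** Define

$$u_{ab}=\Big(\frac1{2a+1}+\frac1{2b+1}\Big)Y_{ab}^2,$$

and, for $1\le a<b\le T$,

$$v_{ab}=\frac{2(2a-1)(2b-1)}{(4T^2-1)(b-a)}\big(\alpha_bY_{a-1,b}+\alpha_aY_{a,b-1}\big)^2.$$

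Set $v_{a,T+1}=0$. From the definition of $\alpha_n$,

$$\alpha_a^2-\alpha_b^2=\frac{(4T^2-1)(b^2-a^2)}{(4a^2-1)(4b^2-1)}.$$

In the notation of Part 2, it follows that

$$u_{a-1,b}=\frac{2(a+b)x^2}{(2a-1)(2b+1)},\qquad v_{ab}=\frac{2(a+b)z^2}{(2a+1)(2b+1)},$$

$$u_{a,b-1}=\frac{2(a+b)y^2}{(2a+1)(2b-1)},\qquad v_{a+1,b+1}=\frac{2(a+b)\zeta^2}{(2a-1)(2b-1)}.$$

The last identity uses (B.1) when $b<T$. When $b=T$ both of its sides vanish, since $x=\tau=0$.

Add twice (B.3) to $(2a-1)(2b-1)$ times (B.2), and multiply the result by $2(a+b)/[(4a^2-1)(4b^2-1)]$. This gives

$$u_{a-1,b}+v_{ab}\le u_{a,b-1}+v_{a+1,b+1}.\tag{B.5}$$

Dividing (B.4) by $(2a+1)(2b+1)$ and adding $x^2/(2a-1)$ to both sides gives

$$\frac{Y_{a-1,b}^2}{2a-1}+\frac{Y_{a,b-1}^2}{2a+1}\le u_{a-1,b}+v_{ab}.\tag{B.6}$$

**Part 4: summation.** Let $\mathcal E_a=\sum_{b=a+1}^T(u_{a-1,b}+v_{ab})$, so that $\mathcal E_T=0$. Sum (B.5) over $b=a+1,\dots,T$. Since $u_{a,a+1}=0$, we obtain $\mathcal E_a\le u_{aa}+\mathcal E_{a+1}$. By iteration,

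$$\mathcal E_a\le2\sum_{n\ge a}\frac{Y_{nn}^2}{2n+1}.$$

Sum (B.6) over the same range. Since $Y_{a-1,a}=0$, we obtain

$$\frac{R_{a-1}}{2a-1}+\frac{Y_{aa}^2+R_a}{2a+1}\le\mathcal E_a.$$

The last two displays prove the lemma. $\square$

## Appendix C. Proof of Theorem 2

**Part 1: lower bound.** If $q_k=k^{2j}$ with $j<r$, expanding $(s-t)^{2j}$ shows that $e_a'\Gamma(q)e_a$ vanishes for $a>j$. For $a=j$ it equals $(-1)^j\binom{2j}{j}N_j(T)\ne0$.

Given $\gamma\in\mathbb R^T$, we can therefore solve a triangular system to find $q\in\mathcal K_r$ such that $\Gamma=\Gamma(\gamma-q)$ has $Y_{aa}=0$ for all $a<r$.

Multiply the inequality of Lemma 1 by $a$ and sum over $a=1,\dots,r$. For each $k<r$, the coefficient of $R_k$ on the left is $[k+(k+1)]/(2k+1)=1$. Dropping the term in $R_r$, we get

$$\sum_{k<r}R_k\le\frac{r^2}{2r+1}Y_{rr}^2+\sum_{n>r}\frac{r(r+1)}{2n+1}Y_{nn}^2\le\frac r2\sum_{n\ge r}Y_{nn}^2\le\frac r2\|M\Gamma M\|^2.$$

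Consequently,

$$\|\gamma^\circ\|^2\le\|\Gamma\|^2=\|M\Gamma M\|^2+2\sum_{k<r}R_k\le(r+1)\|M\Gamma M\|^2=(r+1)\langle\gamma,A\gamma\rangle.$$

This proves the lower bound and identifies the kernel.

**Part 2: upper bound.** Take $\gamma_k=k^{2r}$, and write $L=\prod_{i=1}^r(1-i^2/T^2)$. Only the middle term in the expansion of $(s-t)^{2r}$ survives the two projections, so $M\Gamma(\gamma)M=(-1)^r\binom{2r}{r}\pi_r\pi_r'$. By (1) and (2),

$$\langle\gamma,A\gamma\rangle=\binom{2r}{r}^2N_r(T)^2=\frac{\beta_rT^{4r+2}L^2}{2r+1}.\tag{C.1}$$

We have $\gamma_k^\circ=Q(k)$ for an even monic polynomial $Q$ of degree $2r$. Choose a polynomial $f$ with $f(j+1)-f(j)=Q(j-T)$. It has degree $2r+1\le2T-1$ and leading coefficient $1/(2r+1)$. Since $T-|k|\ge(T^2-k^2)/(2T)$,

$$\|\gamma^\circ\|^2=\sum_{|k|<T}(T-|k|)Q(k)^2\ge\frac1{2T}\sum_{j=1}^{2T-1}j(2T-j)[f(j+1)-f(j)]^2.$$

Let $f_n$ be the coefficients of $f$ in the orthonormal polynomials on $2T$ points. By (3), with $2T$ in place of $T$, and summation by parts, the last sum equals $\sum_nn(n+1)f_n^2$. Keeping only $n=2r+1$ gives

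$$\|\gamma^\circ\|^2\ge\frac{2r+2}{2r+1}\cdot\frac{N_{2r+1}(2T)}{2T}.$$

By (2), $\beta_{2r+1}\ge16^{-(r+1)}\beta_r$. Separating even and odd $i$ gives

$$\prod_{i=1}^{2r+1}\Big(1-\frac{i^2}{4T^2}\Big)\ge L^2\Big[1-\frac{(r+1/2)^2}{T^2}\Big].$$

Hence

$$\|\gamma^\circ\|^2\ge\frac{r+1}2\cdot\frac{\beta_rT^{4r+2}L^2}{2r+1}\Big[1-\frac{(r+1/2)^2}{T^2}\Big].$$

Dividing (C.1) by this bound completes the proof. $\square$

## Appendix D. Proof of Theorem 3

Item i follows from $\check\gamma-\gamma^\circ=A^+[\hat\gamma-E(\hat\gamma)]$.

For item ii, put $\eta=A^+c$. Then

$$\langle c,\check\gamma\rangle=\langle\eta,\hat\gamma\rangle=X'M\Gamma(\eta)MX.$$

Its expectation is $\langle c,\gamma^\circ\rangle=\langle c,\gamma\rangle$. By (1), its variance under Gaussian white noise is $2\sigma^4\|M\Gamma(\eta)M\|^2=2\sigma^4\langle c,\eta\rangle$.

For the lower bound, consider the covariance matrices $\sigma^2I+\theta\,\Gamma(\eta)$. For small $|\theta|$ they belong to Gaussian MA$(T-1)$ processes, because the associated trigonometric polynomial is positive. The vector $(e_n'X)_{n\ge r}$ is equivalent to $MX$, and its Fisher information at $\theta=0$ is

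$$\frac{\|M\Gamma(\eta)M\|^2}{2\sigma^4}=\frac{\langle c,\eta\rangle}{2\sigma^4}.$$

The derivative of $\langle c,\gamma\rangle$ with respect to $\theta$ is $\langle c,\eta\rangle$. The Cramér–Rao inequality applies to every estimator of finite variance in this Gaussian family, and gives the lower bound $2\sigma^4\langle c,\eta\rangle$. For a known mean, the same argument applies to $X-E(X)$ with $M=I$ and $A=I$.

Finally, the maximum of $\langle c,A^+c\rangle/\|c\|^2$ is $\nu_{T,r}^{-1}$. Item iii then follows from Theorems 1 and 2. $\square$

## Appendix E. Proof of Proposition 2

Let $m_s=T^{-1}\sum_t\check\gamma_{|s-t|}$ and $F_k=\sum_{s\le k}m_s$. Since $\check\gamma\in\mathcal K_1^\perp$, we have $F_0=F_T=0$. Since $m_{T+1-s}=m_s$, we also have $F_{T-k}=-F_k$.

The entries of $M\Gamma(\check\gamma)M$ are $\check\gamma_{|s-t|}-m_s-m_t$. The equation $A\check\gamma=\hat\gamma$ therefore reads

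$$\hat\gamma_k=\check\gamma_k+\frac{2F_k}{T-k}.\tag{E.1}$$

This settles $k=0$. For $1\le k\le T-1$ we have $T(m_{k+1}-m_k)=\check\gamma_k-\check\gamma_{T-k}$, and so

$$\hat\gamma_k-\hat\gamma_{T-k}=T\Big[F_{k+1}-2F_k+F_{k-1}+\frac{2F_k}{\ell_k}\Big].$$

Multiply by $\ell_k/T$ and use $\ell_{k+1}-2\ell_k+\ell_{k-1}=-2$. The sum over $k=1,\dots,j$ telescopes to

$$\ell_jF_{j+1}-\ell_{j+1}F_j=\frac1T\sum_{i=1}^j\ell_i(\hat\gamma_i-\hat\gamma_{T-i}).$$

Dividing by $\ell_j\ell_{j+1}$ for $j\le T-2$ shows that $F_k/\ell_k-\psi_k$ is constant on $1\le k\le T-1$. Therefore $\psi_{T-k}-\psi_k=-2F_k/\ell_k$, and substitution in (E.1) gives the formula. The expectation follows from Theorem 3. $\square$
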